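# The Rate–Distortion–Distinguishability Region for Randomly Oriented Gaussian Anomalies in Large Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well anomalies can be told from normal signals after lossy compression, optimizing over all fixed-rate encoders that process one window at a time. The two sources are zero-mean Gaussian with equal energy, and their spectra converge and stay bounded away from zero and infinity as the window grows. The eigenvectors of the anomaly are uniformly random and unknown to the encoder.

In the large-window limit we find the exact optimum of both average Kullback–Leibler divergences between the compressed sources. One code attains both optima together with the rate-distortion bound, so in this setting distortion and distinguishability do not compete. The converse rests on a new inequality comparing arbitrary quantization cells with products of spherical caps.

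## I. Introduction

Monitoring systems compress sensor readings before transmitting them, and anomaly detectors often see only the resulting bitstream. The compressor is designed before anyone knows what the anomaly will look like. The designer therefore needs to know how much evidence of an unforeseen anomaly a given rate can carry, and how much reconstruction quality must be given up to carry it.

Marchioni, Enttsel, Mangia, Rovatti and Setti [1] set up this problem. They model an unforeseen anomaly as a Gaussian source with uniformly random eigenvectors, and measure anomaly-aware distinguishability by a symmetrized divergence $\kappa$. They evaluate particular compressors and find that the rate-distortion test channel has a critical distortion at which their anomaly-agnostic measure vanishes. Enttsel et al. [2] then formulate a three-way optimization and compute Pareto surfaces for Gaussian-additive encoders, using a known diagonal anomaly in the anomaly-aware case. Neither work bounds what an arbitrary encoder can do against a randomly oriented anomaly.

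Testing under a rate constraint goes back to [3], [4], and a distortion constraint is added in [5]. Quantizers for detection are studied in [6]–[8]. In these works the encoder is designed for two known hypotheses. Here it does not know the alternative, so it cannot compute the likelihood ratio.

One term of our problem is an information bottleneck [9] whose relevant variable is a random rotation. A similar geometry appears in the vector-in-subspace problem [10], [11], where the question is the order of magnitude of the communication. Another term is the free energy of an orthogonally invariant spin glass. Such free energies have been computed for Ising spins [12], [13], whereas our configuration space is an arbitrary quantization cell.

For large windows and spectra bounded above and below, we show that: *i)* both halves of $\kappa$ have explicit optima over all fixed-rate encoders; *ii)* these optima are compatible with minimum distortion; *iii)* the reason is that the extremal cells are products of spherical caps, and for the missed-detection exponent their best sizes are given by reverse water-filling.

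The proof replaces a cell by caps one block at a time, in the manner of Lindeberg, using a cavity computation in the spirit of [14]. Each step uses the spherical rearrangement inequality of [15], iterated much as in [16]. The tree structure that it needs comes from Panchenko's theorems [17], [18] for one divergence, and from a weak side channel, an idea found in [19], for the other. The evaluation uses free probability [20] and a spherical-integral argument in the spirit of [21].

Section II fixes the coding model and Section III defines distinguishability. Section IV states the results, and Section V works out an example. All proofs are in the Appendix.

## II. Rate vs. distortion

Logarithms are natural, and $\mathcal G(c,\Sigma)$ is the Gaussian law with mean $c$ and covariance $\Sigma$. A normal window $x\in\mathbb R^n$ has law $P=\mathcal G(0,\Sigma^{\rm ok})$, where $\Sigma^{\rm ok}={\rm diag}(\sigma_1\ge\dots\ge\sigma_n)$. An anomalous window has law
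$$Q_U=\mathcal G(0,\Sigma^{\rm ko}),\qquad \Sigma^{\rm ko}=U\Lambda U^\top,\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_n),$$
with $U$ uniform on the orthogonal group. We write $K=(\Sigma^{\rm ko})^{-1}$.

**Standing assumption.** All $\sigma_j,\lambda_j$ lie in a fixed interval $[1/C_0,C_0]$, and both covariances have trace $n$. As $n\to\infty$, the two empirical spectra converge to the laws of random variables $\sigma$ and $\lambda$.

The simplex-uniform eigenvalues used in [1] satisfy this only after clipping and renormalization. Averages over limit laws are written $\langle\cdot\rangle$, so $\langle\sigma\rangle=\langle\lambda\rangle=1$.

A *code* consists of a possibly randomized map from $x$ to a message $y$ in a finite set $\mathcal Y$, and a decoder $y\mapsto\hat x$. It may depend on $\Sigma^{\rm ok}$ and $\Lambda$, but not on $U$. A sequence of codes has rate at most $\rho$ if $\limsup n^{-1}\ln|\mathcal Y|\le\rho$. Its distortion is $D=\mathbf E_P\|x-\hat x\|^2$.

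For $\rho>0$, reverse water-filling defines the level $\theta$, the profile $d^*$ and the distortion $\delta(\rho)$ by
$$d^*=\min\{\sigma,\theta\},\qquad \rho=\tfrac12\langle\ln(\sigma/d^*)\rangle,\qquad \delta(\rho)=\langle d^*\rangle .$$
Rate at most $\rho$ forces $\liminf D/n\ge\delta(\rho)$ [22].

## III. Anomalies and their distinguishability

### A. The two halves of $\kappa$

Let $P^y$ and $Q_U^y$ be the laws of the message. The average of the measure $\kappa$ of [1] is $\kappa_{\rm md}+\kappa_{\rm fa}$, where
$$\kappa_{\rm md}=\mathbf E_U\,\mathcal D(P^y\|Q_U^y),\qquad \kappa_{\rm fa}=\mathbf E_U\,\mathcal D(Q_U^y\|P^y)$$
and $\mathcal D$ is the Kullback–Leibler divergence.

Fix $n$ and $U$, and let a detector see the messages of many independent windows. By Stein's lemma [22], the two divergences are the best exponents of missed detection and of false alarm when the other error probability is held fixed. Hoeffding's test [23] attains the first without knowing $Q_U$. Thus $\kappa_{\rm md}$ also describes the best anomaly-agnostic detector over long observation times.

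### B. White part and orientation part

Let $\bar Q=\mathbf E_UQ_U$, and let $q_U,\bar q$ be the densities. For a probability measure $\mu$ on $\mathbb R^n$ put
$$\ell(x,U)=\frac{q_U(x)}{\bar q(x)},\qquad Z_\mu(U)=\int\ell(x,U)\,\mu({\rm d}x),$$
$$\mathcal M(\mu)=-\mathbf E\ln Z_\mu,\qquad \mathcal F(\mu)=\mathbf E\,Z_\mu\ln Z_\mu .$$
Note that $\mathbf EZ_\mu=1$. Finally, let $h(u)=u-1-\ln u$.

**Lemma 1.** *Let $y$ be any message, discrete or not, and let $\mu_y$ be the law of $x$ given $y$ under $\bar Q$. Then*
$$\kappa_{\rm md}=\mathcal D(P^y\|\bar Q^y)+\mathbf E_P\mathcal M(\mu_y),\qquad \kappa_{\rm fa}=\mathcal D(\bar Q^y\|P^y)+\mathbf E_{\bar Q}\mathcal F(\mu_y).$$
*Moreover, $\mathcal D(P\|\bar Q)=\frac n2\langle h(\sigma)\rangle+o(n)$ and $\mathcal D(\bar Q\|P)=\frac n2\langle h(1/\sigma)\rangle+o(n)$.*

The first terms compare the normal source with the average anomaly, which is essentially white. The second terms measure what a cell retains about the orientation $U$.

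## IV. Optimal large-window distinguishability

### A. The region

Two functions describe the orientation terms. The first is
$$\Phi(\rho)=-\tfrac12\langle\ln(1-s+s\lambda)\rangle,\qquad s=1-e^{-2\rho}.$$
It is nonnegative and nondecreasing, being convex in $s$ with zero value and slope at $s=0$.

For the second, given $\bar\chi\in(0,1]$, let $z\ge0$ be the number for which $v=\lambda/(1+z\lambda)$ has mean $\bar\chi$, and set
$$\Psi(\bar\chi)=h(1/\bar\chi)-z+\langle\ln(1+z\lambda)\rangle. \tag{1}$$
A *profile* is a random variable $d$, bounded away from zero and infinity, with $\langle d\rangle\le1$. Let $\chi_\alpha$ be the positive root of $\chi+\alpha\chi^2=d$, and define
$$\Upsilon(d)=\tfrac12\max_{\alpha\ge0}\big\{\Psi(\langle\chi_\alpha\rangle)-\langle h(d/\chi_\alpha)\rangle\big\}. \tag{2}$$

**Theorem 1.** *Under the standing assumption, fix $\rho>0$ and let*
$$E_{\rm md}(\rho)=\tfrac12\langle h(\sigma)\rangle+\Upsilon(d^*),\qquad E_{\rm fa}(\rho)=\tfrac12\langle h(1/\sigma)\rangle+\Phi(\rho).$$

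*(a) Every sequence of codes of rate at most $\rho$, whatever its distortion, satisfies*
$$\limsup\kappa_{\rm md}/n\le E_{\rm md}(\rho),\qquad \limsup\kappa_{\rm fa}/n\le E_{\rm fa}(\rho).$$

*(b) There is a sequence of deterministic codes of rate at most $\rho$ with*
$$D/n\to\delta(\rho),\qquad \kappa_{\rm md}/n\to E_{\rm md}(\rho),\qquad \kappa_{\rm fa}/n\to E_{\rm fa}(\rho).$$

Hence, at rate $\rho$, a distortion target $\delta$ and an average distinguishability target $k$, both per sample, can be met asymptotically exactly when
$$\delta\ge\delta(\rho)\qquad\text{and}\qquad k\le\tfrac12\big(\langle1/\sigma\rangle-1\big)+\Upsilon(d^*)+\Phi(\rho).$$

The optimal code applies a reverse water-filling quantizer to windows that look normal, and an isotropic quantizer to windows that look white. This does not contradict the trade-offs found in [1], [2]. Their analytical results concern linear test channels that treat anomalous inputs in the same way as normal ones.

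### B. From arbitrary cells to caps

Split $x$ into $L=n/m$ consecutive blocks $x_1,\dots,x_L$ of fixed length $m\ge3$. If $m$ does not divide $n$, the last block takes the remainder, which affects none of the estimates. Measures and densities on spheres refer to the uniform probability.

Call a law *$t$-regular*, for $t=(t_1,\dots,t_L)$, if its block norms are deterministic and, given $x_1,\dots,x_{l-1}$, the direction of $x_l$ has density at most $e^{t_l}$.

**Lemma 2.** *For codes of rate at most $\rho$, the message can be extended by the block norms and by integers $t_l\ge0$ so that:*

*(i) under $\bar Q$, the law of $x$ given the extended message is $t$-regular;*

*(ii) under both $P$ and $\bar Q$, with probability tending to one, $\sum_lt_l\le n(\rho+\epsilon_m)$, where $\epsilon_m\to0$ as $m\to\infty$.*

The next theorem is the core of the converse.

**Theorem 2.** *Fix $m$ and $C$, and let the standing assumption hold. Let $\mu$ be $t$-regular, with block norms $r_l\le C\sqrt m$ and $\sum r_l^2=n$. Let $\nu$ have independent blocks with the same norms, the $l$-th being uniform on a spherical cap of measure $e^{-t_l}$. Then, uniformly in $\mu$,*
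$$\mathcal M(\mu)\le\mathcal M(\nu)+o(n),\qquad \mathcal F(\mu)\le\mathcal F(\nu)+o(n).$$

### C. From caps to water-filling

For large $m$, a product of caps is close to a Gaussian law in the quadratic Wasserstein distance $W_2$. Below, the coordinates are divided into finitely many *classes* with positive limiting frequencies.

**Lemma 3.** *Let the classes be unions of blocks, and let $c_j>0$ and $d_j>0$ take fixed values on each class, with $\langle c^2+d\rangle=1$. Let $\nu$ be as in Theorem 2, and suppose that $W_2(\nu,\mathcal G(c,{\rm diag}\,d))\le\epsilon\sqrt n$. Then, with $C$ depending only on $C_0$:*

*(a) $\mathcal M(\nu)\le n\Upsilon(d)+C\epsilon n+o(n)$;*

*(b) if $c_j^2+d_j=1$ for all $j$, then $\mathcal F(\nu)\le n\Phi(-\frac12\langle\ln d\rangle)+C\epsilon n+o(n)$.*

**Lemma 4.** *If a profile satisfies $d\le\sigma$ and $\frac12\langle\ln(\sigma/d)\rangle\le\rho$, then $\Upsilon(d)\le\Upsilon(d^*)$. Also, $\Upsilon$ is continuous with respect to the supremum norm of $\ln d$.*

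## V. Numerical example

Let each of $\sigma$ and $\lambda$ take the values $1/2$ and $3/2$ with equal probability. Without compression, both exponents equal $1/6$ nat per sample.

For the rate-distortion test channel with $\theta<1/2$, the average anomaly-agnostic measure of [1] is proportional to $\langle(1/\sigma-1)(1-\theta/\sigma)\rangle=1/3-8\theta/9$. Its critical distortion is therefore $\delta=3/8$, which corresponds to $\rho=\frac14\ln\frac{16}3\approx0.418$.

At this same rate and distortion, $\Upsilon(d^*)\approx0.032$ and $\Phi(\rho)\approx0.021$. Theorem 1 gives $E_{\rm md}\approx0.104$ and $E_{\rm fa}\approx0.116$. The optimal code thus keeps about two thirds of the uncompressed distinguishability.

## VI. Conclusion

For randomly oriented Gaussian anomalies, spectra bounded above and below, and large windows encoded separately, the rate alone limits both distortion and distinguishability. The two limits can be reached together. The cell shape that minimizes squared error also maximizes the missed-detection exponent. Finite windows, spectra reaching zero, and variable-rate codes are not covered by these results.

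## Appendix

Unless stated otherwise, $C$ depends only on $C_0$, and $o(\cdot)$ refers to $n\to\infty$ with the other parameters fixed. Since $|\ln\ell(x,U)|\le C\|x\|^2$, a measure on the sphere of radius $r$ satisfies
$$0\le\mathcal M,\ \mathcal F\le Cr^2. \tag{3}$$

### Proof of Lemma 1

The identities follow from ${\rm d}Q_U^y/{\rm d}\bar Q^y=Z_{\mu_y}(U)$.

Let $q_0$ be the density of $\mathcal G(0,I)$. The function $\ln(\bar q/q_0)$ is a $C$-Lipschitz function of $\|x\|^2$. For large $n$, both laws give probability at least $1/2$ to the shell $|\|x\|^2-n|\le n^{2/3}$, so $\bar q/q_0\in[1/2,2]$ at some point of it. Hence
$$|\ln\bar q(x)-\ln q_0(x)|\le C\big|\|x\|^2-n\big|+Cn^{2/3}. \tag{4}$$
Since $\bar Q$ has covariance $I$, replacing it by $\mathcal G(0,I)$ changes both divergences by $o(n)$. The formula for the divergence of two Gaussians finishes the proof. ∎

### Proof of Lemma 2

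Work under $\bar Q$ and condition on the block norms. The block directions $u_1,\dots,u_L$ are then independent and uniform.

Define the labels in the order $l=L,\dots,1$. Let $f_l$ be the density of $u_l$ given $(u_{<l},y,t_{>l})$. Draw a level uniformly from $(0,f_l(u_l))$, let $E$ be the set on which $f_l$ exceeds it, and put $t_l=\lceil-\ln|E|\rceil$. The same randomized rule is used whatever the law of $x$.

Given the level as well, $u_l$ is uniform on $E$. So given $t_l$ in place of the level, its density is at most $e^{t_l}$. The labels $t_{<l}$ depend only on $(u_{<l},y,t_{\ge l})$ and fresh randomness, so conditioning on them does not change this law. This proves (i).

Level sets are nested. Thus, given $(u_{<l},y,t)$, the direction $u_l$ lies in a set of measure at most $e^{1-t_l}$. By Fubini, each value of $(y,t)$ has probability at most $\exp(L-\sum t_l)$. Since $\sum_{k\ge0}e^{-k/m}\le m+1$,
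$$\Pr\Big\{\sum t_l\ge T\Big\}\le|\mathcal Y|\,e^L(m+1)^Le^{-(1-1/m)T}.$$
This proves (ii) under $\bar Q$.

The bound also holds under the Gaussian law $P'$ obtained by averaging the $\sigma_j$ within each block, because $P'$ has the same conditional law given the norms. The $\sigma_j$ are ordered and bounded, so $\mathcal D(P\|P')\le Cm$. The inequality $P(E)\le(\mathcal D(P\|P')+\ln2)/\ln(1/P'(E))$ transfers (ii) to $P$. ∎

### Three lemmas for Theorem 2

**Lemma 5.** *Let $\mu,\mu'$ live on centered spheres of squared radii $n+o(n)$, and suppose they can be coupled with $\|x-x'\|\le\epsilon\sqrt n$. Then their values of $\mathcal M$ differ by at most $C\epsilon n+o(n)$, and so do their values of $\mathcal F$.*

*Proof.* For $\|x\|\le2\sqrt n$, the function $\ln\ell$ is $C\sqrt n$-Lipschitz in $x$. This settles $\mathcal M$.

It is also $Cn$-Lipschitz in $U$ for the operator norm, and hence so is $\ln Z_\mu$. Let $g_\mu(x,\xi)$ be the mean of $\ln Z_\mu(U)$ over the $U$ that map the direction of $\xi$ to that of $x$. Composing $U$ with a plane rotation shows that $g_\mu$ is $Cn$-Lipschitz in each of the two unit directions.

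Draw $x'\sim\mu'$, and then $U$ with density $\ell(x',\cdot)$. The marginal density of $U$ is $Z_{\mu'}$. The vector $U^\top x'$ is independent of $x'$, and has the law of $\xi\sim\mathcal G(0,\Lambda)$ given $\|\xi\|=\|x'\|$. Given both vectors, $U$ is uniform.

The conditional densities of the direction of $\xi$ at radii $r,r'$ have log-ratio at most $C|r^2-r'^2|$. So if the direction of $U^\top x'$ is multiplied by an independent copy of $\|\xi\|$, the result has divergence $o(n)$ from $\mathcal G(0,\Lambda)$. Talagrand's inequality $W_2^2\le2C_0\mathcal D$ [24] then couples the directions of $U^\top x'$ and $\xi$ at mean distance $o(1)$. Consequently, with $x'$ and $\xi$ independent,
$$\mathbf E\,g_\mu(x',\xi)=\mathbf E\,Z_{\mu'}\ln Z_\mu+o(n). \tag{5}$$
The expectation on the right equals $\mathcal F(\mu)$ when $\mu'=\mu$. In general it is at most $\mathcal F(\mu')$, by Gibbs' inequality. The Lipschitz bound gives $\mathcal F(\mu)\le\mathcal F(\mu')+C\epsilon n+o(n)$, and the roles of $\mu,\mu'$ can be exchanged. ∎

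Let $\mathcal U_k$ be the set of $k\times k$ correlation matrices $R$ with $R_{ab}\ge0$ and $R_{ab}\ge\min\{R_{ac},R_{bc}\}$ for all $a,b,c$.

**Lemma 6.** *Let $g_1,\dots,g_k\in\mathbb R^m$ be centered and jointly Gaussian, with $\mathbf Eg_ag_b^\top=R_{ab}I$ and $R\in\mathcal U_k$. Let $p_a\le e^t$ be probability densities on the unit sphere, let $r_a\ge0$, and put*
$$L_a(g)=\int e^{r_ag\cdot u}p_a(u)\,{\rm d}u,\qquad S=\frac1k\sum_aL_a(g_a).$$
*Define $L_a^*,S^*$ by replacing every $p_a$ with the uniform density $p^*$ on one fixed cap of measure $e^{-t}$. Then $\mathbf Ef(S)\le\mathbf Ef(S^*)$ for $f(z)=-\ln z$ and for $f(z)=z\ln z$.*

*Proof.* For nonnegative functions on the sphere and a pole $e$, write $F\prec_eH$ if $H$ is a nondecreasing function of $u\cdot e$ and $\int_EF\le\int_{E^*}H$ for every set $E$. Here $E^*$ is the cap around $e$ with the same measure as $E$. Such an $H$ is a positive mixture of indicators of caps. For functions on $\mathbb R^m$, require the relation on every centered sphere. We need three closure properties.

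*Kernels.* The Baernstein–Taylor inequality [15] states that, for bounded nondecreasing $\varkappa\ge0$, the integral $\iint F(u)\varkappa(u\cdot u')F'(u')$ does not decrease when $F,F'$ are replaced by their symmetric decreasing rearrangements $F^\#,F'^\#$ around $e$. By reflection, $\varkappa*1_{E^*}$ is nondecreasing in $u\cdot e$. So $F\prec_eH$ implies
$$\int_E\varkappa*F\le\int(\varkappa*1_{E^*})F^\#\le\int(\varkappa*1_{E^*})H,$$
that is, $\varkappa*F\prec_e\varkappa*H$. Integrating over radii shows that Gaussian convolution on $\mathbb R^m$ preserves $\prec_e$.

*Products.* If $F_i\prec_eH_i$ for $i=1,2$, the layer-cake formula gives
$$\int_EF_1F_2\le\int H_1\,(F_21_E)^\#\le\int_{E^*}H_1H_2 .$$

*Exponentials.* If $F\prec_eH$ and $\int F=\int H$, then $\int\phi(F)\le\int\phi(H)$ for every convex $\phi$, by majorization. For $w>0$ and any real $b$, this gives $\int_Ee^{-wF}\le b|E|+\int(e^{-wH}-b)_+$. Minimizing over $b$ yields $e^{-wF}\prec_{-e}e^{-wH}$.

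Now let $e$ be the pole of the fixed cap, so that $p_a\prec_ep^*$. Then $L_a\prec_eL_a^*$, with equal means on each sphere. Hence $e^{-wL_a/k}\prec_{-e}e^{-wL_a^*/k}$.

The relations $\{R_{ab}\ge q\}$ are nested equivalence relations. So the $g_a$ are the leaves of a tree-indexed walk from the origin, with independent isotropic Gaussian steps. The expectation $\mathbf Ee^{-wS}$ is computed from the leaves to the root by products and Gaussian convolutions. It follows that $\mathbf Ee^{-wS}\le\mathbf Ee^{-wS^*}$ for every $w>0$. Also $\mathbf ES=\mathbf ES^*$. The claim follows from
$$-\ln z=\int_0^\infty\frac{e^{-wz}-e^{-w}}w\,{\rm d}w,\qquad z\ln z=\int_0^\infty\frac{e^{-wz}-1+z(1-e^{-w})}{w^2}\,{\rm d}w.\qquad∎$$

For both choices of $f$ we will use
$$|f(a)-f(b)|\le|a-b|\,(1+a+b+1/a+1/b). \tag{6}$$

**Lemma 7.** *Fix $m$, $C_1$, $\epsilon>0$ and one of the two functions $f$. In every dimension $N$ there is a random field $\Xi$ on the unit sphere with the following properties.*

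*(i) Given some auxiliary parameters, $\Xi$ is a rotation-invariant Gaussian field with $\mathbf Ee^{\Xi}=1$. Its covariance is bounded and Lipschitz, uniformly in $N$ and in the parameters.*

*(ii) Let $\pi({\rm d}\omega)$ be any probability measure, and let $\varphi(\omega)\in\mathbb R^N$ satisfy $0<\|\varphi\|\le C_1$. Let $\mu_\omega$ be laws with density at most $e^t$ on a common sphere of radius at most $C_1$ in $\mathbb R^m$. With $G$ an independent $N\times m$ standard Gaussian matrix, put*
$$Z^\circ=\iint\exp\big\{\Xi(\varphi/\|\varphi\|)+\varphi^\top Gx\big\}\,\mu_\omega({\rm d}x)\,\pi({\rm d}\omega).$$
*Replacing all $\mu_\omega$ by the uniform law on one cap of measure $e^{-t}$ lowers $\mathbf Ef(Z^\circ)$ by at most $\epsilon$.*

*Proof.* Put $\psi=\varphi/\|\varphi\|$, $Z_0=\int e^{\Xi(\psi)}{\rm d}\pi$ and $\pi_\Xi=e^{\Xi(\psi)}\pi/Z_0$. Then $Z^\circ=Z_0S_\infty$, where $S_\infty$ is the $\pi_\Xi$-average of $\int e^{\varphi^\top Gx}\mu_\omega({\rm d}x)$.

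Up to a term unaffected by the replacement, $\mathbf Ef(Z^\circ)$ equals $\mathbf E'f(S_\infty)$. Here $\mathbf E'=\mathbf E$ for $f=-\ln$, and $\mathbf E'=\mathbf E[Z_0\,\cdot\,]$ for $f=z\ln z$. In the second case we used that $\mathbf E_GS_\infty$ does not depend on the $\mu_\omega$.

Replace $S_\infty$ by its empirical mean over $k$ independent samples $\omega_a\sim\pi_\Xi$. Given $\Xi$, Jensen's inequality bounds each positive and negative moment of both quantities in terms of $m$ and $C_1$ only. By (6), the error is $O(k^{-1/2})$, uniformly in the choice of $\Xi$. Fix $k$ large.

Given the samples, the expectation over $G$ is a bounded and uniformly continuous function of the Gram matrix $R=(\psi(\omega_a)\cdot\psi(\omega_b))$, uniformly in the other data. To see this, generate the Gaussian vectors using $R^{1/2}$ and apply (6). By Lemma 6, it remains to choose $\Xi$ so that $R$ is arbitrarily close to $\mathcal U_k$ with arbitrarily high probability under $\mathbf E'$, uniformly in $N,\pi,\varphi$.

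*Case $f=z\ln z$.* Take $\Xi(\psi)=\sqrt u\,W\cdot\psi-u/2$, with $W$ standard Gaussian and $u$ uniform on $[0,V]$. Under $\mathbf E'$, the measure $\pi_\Xi$ is the posterior after observing $\psi$ through a Gaussian channel with signal-to-noise ratio $u$.

Let $\bar\psi$ and $H$ be the posterior mean and covariance. The standard identity $\frac{\rm d}{{\rm d}u}\mathbf E'[{\rm tr}H\mid u]=-\mathbf E'[{\rm tr}H^2\mid u]$ gives $\mathbf E'{\rm tr}H^2\le1/V$. For $a\ne b$, the conditional mean square of $R_{ab}-\|\bar\psi\|^2$ is ${\rm tr}H^2+2\bar\psi^\top H\bar\psi$. So for large $V$, the matrix $R$ is close to one with constant nonnegative off-diagonal entries, which lies in $\mathcal U_k$.

*Case $f=-\ln$.* Take $V\sum_{p\ge1}2^{-p}u_pg_p(\psi)$ and subtract half its conditional variance. Here the $u_p$ are independent and uniform on $[0,1]$, and the $g_p$ are independent centered Gaussian fields with covariances $(\psi\cdot\psi')^p$.

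Theorems 1 and 2 of [17] give two facts as $V\to\infty$, uniformly in the dimension and the underlying measure, and in mean over $(u_p)$. First, $\Pr\{R_{12}\le-b\}\to0$ for every $b>0$. Second, the absolute errors tend to zero in the Ghirlanda–Guerra identities
$$\mathbf E[F\phi(R_{1,j+1})]=\frac1j\,\mathbf EF\;\mathbf E\phi(R_{12})+\frac1j\sum_{a=2}^j\mathbf E[F\phi(R_{1a})].$$
Here $F$ is a bounded function of $j$ samples, $\phi$ is continuous, and expectations are conditional on $(u_p)$.

Suppose the desired property failed along a sequence of measures with $V\to\infty$. By Markov's inequality and a diagonal argument, fix parameters $(u_p)$ along the sequence for which it still fails, while both facts hold for a countable dense family of tests. Pass to a limit in law of the infinite overlap array.

The limit is nonnegative and satisfies the identities exactly. By the Dovbysh–Sudakov representation, its off-diagonal entries are the overlaps of a random measure on a Hilbert ball. Theorem 1 of [18] states that the identities then force $R_{12}\ge\min\{R_{13},R_{23}\}$ almost surely. So the limiting $k\times k$ matrix lies in $\mathcal U_k$, a contradiction. ∎

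### Proof of Theorem 2

*Step 1: unused coordinates.* Fix a small $\epsilon_1>0$, and let $J$ be the set of coordinates in the last $\lceil\epsilon_1L\rceil$ blocks. In both $\mu$ and $\nu$, set these coordinates to zero and rescale to norm $\sqrt n$. By Lemma 5, both functionals change by $O(\sqrt{\epsilon_1}\,n)+o(n)$. The remaining blocks keep their density bounds. It suffices to treat these modified measures, with constants now allowed to depend on $m$ and $\epsilon_1$.

*Step 2: perturbation.* Fix $f$ and $\epsilon$, and take $\Xi$ from Lemma 7 in dimension $n+1$. Let $N=|J|+m$, and let $\psi(x,K)$ be the unit vector along
$$\big(-(Kx)_J/\sqrt N,\ n^{-1/4}\big)\in\mathbb R^{n+1},$$
where the subscript denotes coordinate projection. Put
$$\tilde Z_\mu=\int\ell(x,U)\,e^{\Xi(\psi(x,K))}\mu({\rm d}x).$$
Then $\mathbf E\tilde Z_\mu=1$, and Jensen's inequality gives $\mathbf Ef(\tilde Z_\mu)=\mathbf Ef(Z_\mu)+O(1)$.

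*Step 3: replacing one block.* Let $\mu^{(l)}$ take its first $l$ blocks from $\mu$ and the others, independently, from $\nu$. Fix a block $l$ outside $J$ and write $x=\omega+x_l$. The vector $\omega$ has the same law under $\mu^{(l)}$ and $\mu^{(l-1)}$. Given $\omega$, the block $x_l$ has density at most $e^{t_l}$ under the first, and is uniform on the cap under the second.

Let $T$ be the union of $J$ and block $l$, so that $|T|=N$. Replace $K$ by $O^\top KO$, where $O$ is an independent uniform rotation of $\mathbb R^T$. Replace $\Xi(\cdot)$ by $\Xi(O\,\cdot)$. Neither change affects the joint law. Now condition on $K$.

Let $\varphi(\omega)=-(K\omega)_T/\sqrt N$, whose norm is bounded. Let $\Theta$ be $\sqrt N$ times the $m$ columns of $O$ belonging to block $l$. Since $O\omega=\omega$,
$$-\tfrac12x^\top O^\top KOx=-\tfrac12\omega^\top K\omega+\varphi^\top\Theta x_l-\frac{x_l^\top\Theta^\top K_{TT}\Theta x_l}{2N}.$$
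Realize $\Theta=G(G^\top G/N)^{-1/2}$ with $G$ standard Gaussian. The following hold in probability, uniformly in $K,\omega,x_l$.

- We have $\varphi^\top\Theta x_l-\varphi^\top Gx_l\to0$. Both terms are uniformly sub-Gaussian.
- The last term of the display is bounded, and differs by $o(1)$ from the constant $-r_l^2\,{\rm tr}K_{TT}/(2N)$.
- The vector $-O(O^\top KOx)_J/\sqrt N$ is within $(C+\|\Theta^\top\varphi\|)/\sqrt N$ of $\varphi$. So $O\psi(x,O^\top KO)$ is within $o(1)$ of the unit vector along $(\varphi,n^{-1/4})$.

Let $\pi$ be the law of $\omega$, reweighted by $e^{-\omega^\top K\omega/2}$ and normalized. For each of the two hybrid measures we obtain
$$\tilde Z=c(K)\hat Z,\qquad \mathbf E\big[(\hat Z-Z^\circ)^2\mid K\big]=o(1).$$
The factor $c(K)>0$ is common to both, and $Z^\circ$ is as in Lemma 7 for the vectors $(\varphi,n^{-1/4})$. The error bound follows by applying Jensen's inequality to the integrands, whose exponents have uniformly bounded exponential moments. For the same reason, $\hat Z$ and $Z^\circ$ have bounded positive and negative moments. By (6) and Lemma 7,
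$$\mathbf E[f(\hat Z_{\mu^{(l)}})\mid K]\le\mathbf E[f(\hat Z_{\mu^{(l-1)}})\mid K]+\epsilon+o(1).$$

For $f=-\ln$, the factor $c(K)$ cancels. For $f=z\ln z$, use $f(c\hat Z)=cf(\hat Z)+\hat Z\,c\ln c$. The mean $\mathbf E[\hat Z\mid K]$ is exactly the same for both hybrids, because $Ox_l$ is uniform on a sphere of radius $r_l$. This mean is at least $1-o(1)$, so $\mathbf E\tilde Z=1$ implies $\mathbf Ec(K)\le2$. In both cases,
$$\mathbf Ef(\tilde Z_{\mu^{(l)}})\le\mathbf Ef(\tilde Z_{\mu^{(l-1)}})+2\epsilon+o(1),$$
uniformly in $l$. Sum over $l$, and let $n\to\infty$, then $\epsilon\to0$, then $\epsilon_1\to0$. ∎

### A random matrix lemma

Index the classes by $i$, and let $n_i$ be their sizes. Let $\chi_j>0$ take a fixed value $\chi_i$ on class $i$, with $\bar\chi=\langle\chi\rangle\le1$. Take $z,v$ as in (1), and put
$$\eta=\frac{\langle\chi^2\rangle}{\bar\chi^2}-1,\qquad \beta=\frac{\langle v^2\rangle}{\bar\chi^2}-1,$$
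$$A={\rm diag}(1/\chi_j),\qquad B=K+zI,\qquad M=A+B-I/\bar\chi .$$
Let $M_\epsilon$ be $M$ with all eigenvalues below $\epsilon$ raised to $\epsilon$.

**Lemma 8.** *Suppose $\beta\eta<1$. For every small enough $\epsilon>0$, the following hold in probability.*

*(a) $n^{-1}\ln\det(\Lambda M_\epsilon)\to\langle\ln(1+z\lambda)\rangle+\langle\ln(\bar\chi/\chi)\rangle$.*

*(b) Let $c$ take a fixed value on each class, and put $w=M_\epsilon^{-1}Ac-c$. The averages over class $i$ of $(M_\epsilon^{-1})_{jj}$, of $w_j$ and of $w_j^2$ tend respectively to*
$$\chi_i,\qquad 0,\qquad \chi_i^2\,\frac{\beta\langle c^2\rangle}{\bar\chi^2(1-\beta\eta)}.$$

*(c) $\|M_\epsilon-M\|\le2\epsilon$ with probability tending to one.*

*Proof.* The matrix $K$ is asymptotically free from the diagonal matrices that are constant on classes [25]. We first work with the limiting operators, keeping the same letters and writing $\tau$ for the trace.

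Write $A^{-1}=\bar\chi(1+a)$ and $B^{-1}=\bar\chi(1+b)$. Then $a,b$ are free and centered, with $\tau(a^2)=\eta$ and $\tau(b^2)=\beta$, and
$$M=\bar\chi A(1-ab)B .$$
By [20, Prop. 4.1], the spectral radius of a product of two free centered elements is the product of their $L^2$ norms. Here it is $\sqrt{\beta\eta}<1$, so $M$ is invertible. Scaling $a$ down to zero joins $M$ to $B$ through invertible self-adjoint operators. Hence $M$ is positive. Take $\epsilon$ below its spectrum.

The Fuglede–Kadison determinant is multiplicative. It equals one on $1-ab$, since $\tau((ab)^k)=0$ for $k\ge1$. This gives (a).

The Neumann series gives
$$M^{-1}=A^{-1}+\bar\chi^{-1}A^{-1}HA^{-1},\qquad H=\sum_{k\ge0}(ba)^kb .$$
Alternating products of centered elements have zero trace. Therefore, for diagonal $\Delta,\Delta'$ constant on classes,
$$\tau(H\Delta)=0,\qquad \tau(H\Delta H\Delta')=\tau(\Delta)\tau(\Delta')\sum_{k\ge0}\beta^{k+1}\eta^k .$$
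These traces give the limits in (b). Indeed, conjugation by independent random signs preserves the law of $K$. By Chebyshev's inequality, each normalized bilinear form in (b) is then asymptotic to the corresponding normalized trace.

For (c), let $\mathcal J(X)$ be the average of $e^{-\bar\chi x^\top Xx/2}$ over the sphere of radius $\sqrt n$. Comparison with a Gaussian integral over a thin shell gives $\mathcal J(X)\le e^{-n/2+o(n)}\det(\bar\chi X)^{-1/2}$ for $X=A,B$. So
$$\mathbf E\mathcal J(M)=e^{n/2}\mathcal J(A)\mathcal J(B)\le e^{nj_0+o(n)},\qquad j_0=-\tfrac12-\tfrac12\tau(\ln\bar\chi M).$$

Suppose the matrix $M$ has a unit eigenvector $e$ with eigenvalue below $-\epsilon$. For fixed $u\in(0,1)$, consider the law $\mathcal G(\sqrt{un}\,e,\,(1-u)(\bar\chi M_\epsilon)^{-1})$. Outside an event of vanishing probability, (b) shows that it concentrates on $\|x\|^2=n+o(n)$. Using it as a trial law in the Gibbs variational formula, together with (a) and $M\preceq M_\epsilon$, gives
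$$n^{-1}\ln\mathcal J(M)\ge j_0+\tfrac12\big[\bar\chi\epsilon u+u+\ln(1-u)\big]-o(1).$$
The bracket is positive for small $u$. By Markov's inequality, such an eigenvector exists with vanishing probability. ∎

### Proof of Lemma 3

Differentiating (1) gives
$$\Psi'(\bar\chi)=-\frac{(1-\bar\chi)\beta}{\bar\chi^2(1+\beta)}. \tag{7}$$
Since $\beta\le C\bar\chi^2$, the function $\Psi$ is nonincreasing and Lipschitz.

The objective in (2) tends to $-\infty$ as $\alpha\to\infty$. Its derivative is $(\Psi'+\alpha)\,\frac{\rm d}{{\rm d}\alpha}\langle\chi_\alpha\rangle$, where the last factor is negative. So a maximizer exists and satisfies $\alpha=-\Psi'(\bar\chi)$, including when $\alpha=0$. Set $\chi=\chi_\alpha$. Combining (7) with $\langle d\rangle=\bar\chi+\alpha\bar\chi^2(1+\eta)$ gives
$$\alpha\bar\chi^2(1-\beta\eta)=\beta(1-\langle d\rangle). \tag{8}$$
As $1-\langle d\rangle=\langle c^2\rangle>0$, we get $\beta\eta<1$. Lemma 8 applies, and the last limit in its part (b) is $\alpha\chi_i^2$.

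*(a)* Let $\Gamma=\mathcal G(c,{\rm diag}\,d)$. Given $U$, draw $x'$ from $T_U=\mathcal G(M_{\epsilon'}^{-1}Ac,\,M_{\epsilon'}^{-1})$, with $\epsilon'$ small and fixed. In class $i$, the coordinates of $x'-c$ have empirical mean tending to $0$ and mean square tending to $\chi_i+\alpha\chi_i^2=d_i$.

After averaging over $U$, the law of $x'$ is invariant under rotations within classes that fix the all-ones vector. A fixed number of coordinates of a uniform point on a large sphere are asymptotically Gaussian in total variation. So each block of $x'$ converges in total variation to the corresponding block of $\Gamma$, uniformly over blocks and with bounded fourth moments.

Apply to $x'$ the blockwise optimal transport kernel from $\Gamma$ to $\nu$, and call the result $x$. Then $\mathbf E\|x-x'\|^2\le\epsilon^2n+o(n)$. The Gibbs variational formula, data processing and the bound $|\ln\ell(x,U)-\ln\ell(x',U)|\le C(\|x\|+\|x'\|)\|x-x'\|$ give
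$$\mathcal M(\nu)\le\mathbf E\,\mathcal D(T_U\|\Gamma)-\mathbf E\ln\ell(x',U)+C\epsilon n+o(n).$$
By Lemma 8, (4) and $M\preceq M_{\epsilon'}$, we have up to $o(n)$
$$2\,\mathbf E\mathcal D(T_U\|\Gamma)=\mathbf E\ln\det M_{\epsilon'}+n\langle\ln d\rangle,$$
$$-2\,\mathbf E\ln\ell(x',U)=\mathbf E\,x'^\top Kx'+\ln\det\Lambda-n,$$
$$\mathbf E\,x'^\top Kx'\le n\big(1-\langle d/\chi\rangle+1/\bar\chi-z\big).$$
The first two lines therefore add up to at most $n(\Psi(\bar\chi)-\langle h(d/\chi)\rangle)+o(n)=2n\Upsilon(d)+o(n)$.

*(b)* Let $x=U\xi$ with $\xi\sim\mathcal G(0,\Lambda)$, and observe $w_j=c_jx_j+\sqrt{d_j}\,g_j$ with independent standard Gaussian $g_j$. Let $O$ be uniform among the rotations within classes that send the all-ones direction of each class to the direction of $w$ in that class.

For each $O$, the function $U\mapsto Z_\nu(O^\top U)$ is a probability density. Since $w$ has covariance $I$,
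$$\mathbf E\ln Z_\nu(O^\top U)\le I(U;w)\le-\tfrac12\mathbf E\ln\det{\rm Cov}(w\mid U). \tag{9}$$
The left side equals $\mathbf E\,g_\nu(O^\top x,\xi)$, in the notation of Lemma 5.

Condition on $\xi$ with $\|\xi\|^2=n+o(n)$. In class $i$, the vector $O^\top x$ has empirical mean tending to $c_i$ and a uniformly oriented remainder with mean square tending to $d_i$. So its law is within $o(\sqrt n)$ of $\Gamma$ in $W_2$. By (5) and the Lipschitz bound on $g_\nu$, the left side of (9) is at least $\mathcal F(\nu)-C\epsilon n-o(n)$.

To bound the right side, put $\gamma=1/d-1>0$. Then
$$\det{\rm Cov}(w\mid U)=\det({\rm diag}\,d)\,\det\big(\Lambda(K+{\rm diag}\,\gamma)\big).$$
We apply Lemma 8 with new parameters. For $z\ge0$, let $\bar\chi=\langle v\rangle$ and $z'=1/\bar\chi-z$. Jensen's inequality gives $z'\ge1$. The mean of $\chi=1/(\gamma+z')$ is below $\bar\chi$ at $z=0$ and at least $\bar\chi$ at $z=\max\gamma$. Choose $z>0$ where they are equal.

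Since $v<1/z$ and $\chi<1/z'$, we have $\beta<z'/z$ and $\eta<z/z'$. So Lemma 8 applies, with $M=K+{\rm diag}\,\gamma$, and
$$n^{-1}\mathbf E\ln\det{\rm Cov}(w\mid U)\to\langle\ln d\rangle+\langle\ln(1+z\lambda)\rangle+\langle\ln(\bar\chi(\gamma+z'))\rangle .$$
Define $\gamma_0$ by $\ln(1+\gamma_0)=-\langle\ln d\rangle$. Because $z'\ge1$, the function $\ln(\gamma+z')$ is convex in $\ln(1+\gamma)$. Two applications of Jensen's inequality give
$$\langle\ln(\bar\chi(\gamma+z'))\rangle\ge\ln(1+(\gamma_0-z)\bar\chi)\ge\langle\ln(1+(\gamma_0-z)v)\rangle .$$
The limit is therefore at least $\big\langle\ln\frac{1+\gamma_0\lambda}{1+\gamma_0}\big\rangle=-2\Phi(-\frac12\langle\ln d\rangle)$. ∎

### Proof of Lemma 4

For a number $d>0$, let $H_\alpha(d)=\min_{\chi>0}\{h(d/\chi)+\alpha\chi\}$. The minimum is attained at $\chi_\alpha$. So $\chi_\alpha$ minimizes $\langle h(d/\chi)\rangle$ among random variables with the same mean, and
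$$2\Upsilon(d)=\max_{0<\chi\le d}\{\Psi(\langle\chi\rangle)-\langle h(d/\chi)\rangle\}.$$
Continuity follows by keeping $\chi/d$ fixed, since $\Psi$ is Lipschitz.

The function $H_\alpha$ is nondecreasing, as the substitution $\chi=ud$ shows. It is convex in $\ln d$, since the minimized expression is jointly convex in $(\ln d,\ln\chi)$. Let $H_\alpha'$ be its derivative in $\ln d$. Where $d^*<\theta$ we have $d\le\sigma=d^*$. Hence everywhere
$$H_\alpha(d)-H_\alpha(d^*)\ge H_\alpha'(d^*)\ln(d/d^*)\ge H_\alpha'(\theta)\ln(d/d^*).$$
The rate constraint now gives $\langle H_\alpha(d)\rangle\ge\langle H_\alpha(d^*)\rangle$.

Take any admissible $\chi$ for $d$. If $\langle\chi\rangle\ge\langle d^*\rangle$, the choice $\chi^*=d^*$ does at least as well for $d^*$, because $\Psi$ is nonincreasing. Otherwise, choose $\alpha$ so that the minimizer $\chi^*$ for $d^*$ has mean $\langle\chi\rangle$. Then
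$$\langle h(d^*/\chi^*)\rangle=\langle H_\alpha(d^*)\rangle-\alpha\langle\chi\rangle\le\langle H_\alpha(d)\rangle-\alpha\langle\chi\rangle\le\langle h(d/\chi)\rangle .\qquad∎$$

### Proof of Theorem 1(a)

Fix a small $\epsilon>0$ and then a large $m$. Here $o_\epsilon(1)$ denotes a quantity that vanishes when $m\to\infty$ and then $\epsilon\to0$.

Extend the message as in Lemma 2, which can only increase both divergences. By Lemma 1 and data processing, it suffices to bound $\mathbf E_P\mathcal M(\mu_y)$ and $\mathbf E_{\bar Q}\mathcal F(\mu_y)$ for the extended message.

Let $\bar\sigma_l$ be the average of the $\sigma_j$ in block $l$. With $P$-probability tending to one,
$$\big|\|x\|^2-n\big|\le n^{2/3},\qquad \sum_l\big(\|x_l\|-\sqrt{m\bar\sigma_l}\big)^2\le CL,\qquad \sum_lt_l\le n(\rho+\epsilon_m).$$
By (3), the other messages contribute $o(n)$. Consider any sequence of messages satisfying the three bounds.

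Rescale block $l$ to norm $\sqrt{m\bar\sigma_l}$. Lemma 5 and Theorem 2 give
$$\mathcal M(\mu_y)\le\mathcal M(\nu)+Cn/\sqrt m+o(n),$$
where $\nu$ is a product of caps, which we center on the all-ones direction.

On the sphere in $\mathbb R^m$, the cosine with a pole has density proportional to $(1-u^2)^{(m-3)/2}$. On a cap of measure $e^{-t}$ it therefore concentrates at $\sqrt{1-e^{-2t/m}}$ as $m\to\infty$, uniformly in $t$. The transverse part is uniformly oriented. So the $l$-th cap is within $o(\sqrt m)$ in $W_2$ of a Gaussian with independent coordinates, each of variance $\bar\sigma_le^{-2t_l/m}$ and second moment $\bar\sigma_l$.

We now discretize, passing to a subsequence along which all frequencies converge. Round $\bar\sigma_l$ to a grid of mesh $\epsilon$ and normalize to limiting mean one, obtaining $\sigma'_l$. Round $e^{-2t_l/m}$ up to a grid of mesh $\epsilon$ in $(0,1]$ and multiply by $(1-\epsilon)\sigma_l'$, obtaining $d_l$. Put $c_l=\sqrt{\sigma_l'-d_l}$. Classes of zero limiting frequency are merged into others, at a cost $o(n)$ in $W_2^2$. Then
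$$W_2(\nu,\mathcal G(c,{\rm diag}\,d))\le o_\epsilon(1)\sqrt n,\qquad d\le\sigma',\qquad \tfrac12\langle\ln(\sigma'/d)\rangle\le\rho+o_\epsilon(1).$$
Apply Lemma 3(a), and then Lemma 4 with $\sigma'$ in place of $\sigma$. The water-filling profile depends continuously on the spectrum and on the positive rate. We obtain
$$\limsup\mathcal M(\mu_y)/n\le\Upsilon(d^*)+o_\epsilon(1).$$
The sequence of messages was arbitrary, so this bound is uniform over them. This proves the claim for $\kappa_{\rm md}$.

Under $\bar Q$, the same three bounds hold with $\bar\sigma_l=1$. The same argument with $\sigma'=1$, Lemma 3(b) and the monotonicity of $\Phi$ gives $\limsup\mathcal F(\mu_y)/n\le\Phi(\rho)+o_\epsilon(1)$. ∎

### Proof of Theorem 1(b)

*The code.* Divide the range of $\sigma$ into intervals of length at most $\epsilon$ whose endpoints are not atoms. These define the classes, after those of zero limiting frequency are merged into others. Let $\sigma'$, with values $\sigma_i'$, be the conditional mean of $\sigma$ given its class. Let $d$ be the water-filling profile of $\sigma'$ at rate $\rho$. If $\sigma$ is not constant, take $\epsilon$ small enough that $\sigma'$ is not constant.

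Write $x_i$ for the part of $x$ in class $i$, and $p$ for the density of $P$. With $\epsilon_n\to0$ slowly, define
$$\mathcal T=\big\{x:\ |\|x_i\|^2/n_i-\sigma_i'|\le\epsilon_n\text{ for all }i\big\},$$
$$\mathcal T_0=\big\{x:\ \ln(q_0/p)(x)\ge\tfrac n2\langle h(1/\sigma)\rangle-n\epsilon_n\big\}.$$
Then $P(\mathcal T)\to1$ and $\bar Q(\mathcal T_0)\to1$.

For $0<u<1$, the sphere in $\mathbb R^N$ can be covered by $(1-u)^{-N/2}e^{o(N)}$ caps of angular radius $\arccos\sqrt u$ [26]. The encoder uses three disjoint sets of messages.

1. If $x\in\mathcal T$, it quantizes the direction of each $x_i$ by such a covering with $u=1-d_i/\sigma_i'$. The reconstruction $\hat x_i$ points to the center of the cap and has squared norm $n_i(\sigma_i'-d_i)$. Classes with $d_i=\sigma_i'$ are reconstructed as zero.
2. If $x\in\mathcal T_0\setminus\mathcal T$, it quantizes the direction of the whole of $x$ with $u=s=1-e^{-2\rho}$.
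3. Otherwise, it sends an overflow symbol.

In the last two cases the decoder outputs zero. The rate is at most $\rho$, and $\limsup D/n\le\langle d\rangle$.

*Missed detections.* Take $\alpha$ and $\chi$ from the maximizer in (2). By (8), Lemma 8 applies. For $x$ in a cell of the first kind, $\hat x^\top Ax\ge\hat x^\top A\hat x-o(n)$. On the event of Lemma 8(c), for a small $\epsilon'$,
$$x^\top Kx\ge x^\top M_{\epsilon'}x-n\big(\langle\sigma'/\chi\rangle+z-1/\bar\chi+2\epsilon'\big)-o(n).$$
Insert the factor $\exp\{\hat x^\top A(x-\hat x)+o(n)\}\ge1$ in the integral defining $Q_U^y(y)$, and extend that integral to $\mathbb R^n$. This gives
$$-2\ln Q_U^y(y)\ge\ln\det(\Lambda M_{\epsilon'})+2\hat x^\top A\hat x-\hat x^\top AM_{\epsilon'}^{-1}A\hat x-n\big(\langle\sigma'/\chi\rangle+z-1/\bar\chi+2\epsilon'\big)-o(n).$$
By rotation invariance within classes, we may take $\hat x$ constant on classes. By Lemma 8, the right side divided by $n$ tends in probability to $2\Upsilon(d)-\langle\ln d\rangle-2\epsilon'$.

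Always $-\ln Q_U^y(y)\ge0$, and the entropy of $y$ is at most $n\rho+o(n)$. Letting $\epsilon'\to0$, we get
$$\liminf\kappa_{\rm md}/n\ge\Upsilon(d)-\tfrac12\langle\ln d\rangle-\rho=\Upsilon(d)+\tfrac12\langle h(\sigma')\rangle .$$

*False alarms.* We have $\kappa_{\rm fa}=\mathcal D(\bar Q^y\|P^y)+I(U;y)$, where $x=U\xi$.

Suppose first that $\sigma$ is not constant. Then $\bar Q(\mathcal T)\to0$. Messages of the second kind have $\bar Q$-probability tending to one, and $P$-probability at most $\exp\{-\frac n2\langle h(1/\sigma)\rangle+o(n)\}$. So
$$\mathcal D(\bar Q^y\|P^y)\ge\tfrac n2\langle h(1/\sigma)\rangle-o(n).$$
If $\sigma\equiv1$, this bound is trivial. In that case there is one class, $\bar Q(\mathcal T)\to1$, and the first quantizer has $u=s$.

In either case, with probability tending to one, $y$ specifies a unit vector $e$ whose squared cosine $s'$ with $x$ is at least $s$. Let $\Sigma_s=(1-s)I+s\Sigma^{\rm ko}$. The function
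$$U\mapsto(\det\Sigma_s)^{-1/2}\,(e^\top\Sigma_s^{-1}e)^{-n/2}$$
is a probability density, because it is the density of the direction of a Gaussian vector, evaluated at $U^\top e$. Use it as a trial posterior, and use the constant density for the other messages. Then $I(U;y)$ is at least the expected logarithm of the trial posterior.

Given $x$ and $\xi$, the vector $U^\top e$ has squared cosine $s'$ with $\xi$ and a uniformly oriented remainder. So, in probability,
$$e^\top\Sigma_s^{-1}e=1+(s'-s)\Big\langle\frac{\lambda-1}{1+s(\lambda-1)}\Big\rangle+o(1)\le1+o(1),$$
where the inequality is Jensen's. This quadratic form is bounded above and below, so $I(U;y)\ge n\Phi(\rho)-o(n)$.

Finally, let $\epsilon\to0$ along a diagonal sequence. The continuity in Lemma 4, part (a) and the rate-distortion converse give the three limits. ∎
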